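# Trading width for depth in sinusoidal neural networks: a sampling theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critical initialisation keeps deep sinusoidal networks (`SIREN`) from generating spurious frequencies. Its theory sends the width to infinity first, and so cannot say whether depth increases the amount of signal that a network can learn. We prove that it does, and we determine the cost. Consider a sine network without skip connections, with random orthogonal hidden weights and width $N\ge(\log\omega)^{25}$. Trained by gradient descent in the lazy regime, it reconstructs every bounded signal of bandwidth $\omega$ on $[-1,1]^d$ with $L^2$ error $N^{-1/3}$. Up to logarithms, it uses $\omega^d$ samples and $\omega^dN^4$ parameters. At polylogarithmic width, both counts match the Shannon number up to logarithms. Training takes $\exp(O(\log^2\omega/\log N))$ steps, which is polynomial at every width $\omega^\varepsilon$. A deterministic bound on the Neural Tangent Kernel (NTK) shows that this order of the exponent is optimal for the linearised dynamics, at any depth. With independent uniform weights, by contrast, the usable capacity is at most about $N^3$ at any depth.

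## 1 Introduction

### 1.1 Context and Motivation

An implicit neural representation stores a signal in the weights of a network that maps coordinates to values. `SIREN` (Sitzmann et al., 2020) does so with sine activations. Combette, Venaille and Pustelnik (2025) proposed to initialise it with weight variance $1/N$ and no bias. They observed that the Fourier spectrum then stops broadening with depth, and they recommended setting the first-layer frequency to the Nyquist frequency of the data. The question behind their study is how depth affects reconstruction.

An infinitely wide network already has infinitely many degrees of freedom. In that limit one can show that depth does no harm, but not that it supplies capacity. In practice, capacity is scarce. Their audio experiment fits about $10^5$ samples at width $256$, so it has more samples than any one layer has weights.

A signal of bandwidth $\omega$ on $[-1,1]^d$ has about $(2\omega/\pi)^d$ degrees of freedom, its *Shannon number*. Can a critical network with far smaller layers learn all of them, and be correct between the samples? There is reason for doubt. The spectrum is stable because deep layers are almost linear, and linear layers add no capacity.

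We show that the remaining nonlinearity is enough. Theorem 4.2 covers the following two regimes and all those between them.

| Width | Samples | Parameters | Gradient steps |
|---|---|---|---|
| $\mathrm{polylog}\,\omega$ | $\omega^d\,\mathrm{polylog}\,\omega$ | $\omega^d\,\mathrm{polylog}\,\omega$ | $\exp(O(\log^2\omega/\log\log\omega))$ |
| $\omega^\varepsilon$ | $\omega^d\,\mathrm{polylog}\,\omega$ | $\omega^{d+4\varepsilon}\,\mathrm{polylog}\,\omega$ | $\omega^{O(1/\varepsilon)}$ |

### 1.2 Related Work

**Frequency representation.** Yüce et al. (2022) and Novello et al. (2025) describe the harmonics created by composing sines. Belbute-Peres and Kolter (2023) interpret the infinite-width NTK of `SIREN` as a low-pass filter. These works do not give reconstruction guarantees for narrow networks.

**Initialisation and edge of chaos.** The $1/\ell$ decay of the variance at criticality is classical (Roberts et al., 2022). Combette, Pustelnik and Venaille (2026) show that, with the width sent to infinity before the depth, correlations have a nontrivial limit to which the NTK is proportional. They advocate orthogonal weights, whose finite-width corrections saturate with depth (Day et al., 2023; Guillen and Gerken, 2026). Dick et al. (2026) bound input derivatives of finite random tanh networks.

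**Neural Tangent Kernel.** Lower bounds on the NTK (Jacot et al., 2018) for $n$ samples usually rest on one large layer. Nguyen et al. (2021) need about $n$ neurons in that layer. Bombari et al. (2022) need about $n$ weights, and hence width $\sqrt n$. Their result is the closest to ours for a standard random initialisation. Below width $\sqrt n$, the kernel of each individual layer is singular.

**Narrow networks.** Trainability at small width is known with skip connections (E et al., 2019), and at infinite depth from a specially constructed initialisation (Lee et al., 2022). Gassiat and Suciu (2024) use Malliavin non-degeneracy to study gradient flows for control problems started from noise.

**Borrowed ideas.** Pulling gradients back by inverse Jacobians comes from Malliavin calculus. Our determinant potential comes from linear bandits (Abbasi-Yadkori et al., 2011). Output scaling with a mirrored initialisation follows Chizat et al. (2019), and Bombari et al. use a version of it. Bounding kernel eigenvalues by polynomial approximation is classical (see Belkin, 2018). Choi et al. (2026) use a related dimension count for hidden states.

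### 1.3 Contributions

- **A sampling theorem** for gradient descent on narrow, deep sine networks (Theorem 4.2), with a converse on the training time (Proposition 4.3).
- **The price of narrowness.** On $n$ Nyquist samples, put $\gamma=\log n/\log N$. The NTK condition number is at most $n^{3\gamma+C}$ at depth $nN^2$, and at least $n^{\gamma/4-4}$ at every depth (Theorem 4.1).
- **Spectral stability at finite width**, up to depth $\exp(N^{1/24})$ (Theorem 3.1).
- **A separation between initialisations.** With independent uniform weights, the NTK spectrum is exponentially small beyond about $N^3$ modes (Proposition 4.4).

## 2 Preliminaries

### 2.1 Band-limited signals

Fix $d$ and let $\Omega=[-1,1]^d$. Let $\mathcal B_\omega$ be the Banach space of bounded continuous real functions on $\mathbb R^d$ with Fourier support in $[-\omega,\omega]^d$. Its elements extend to entire functions and satisfy Bernstein's inequalities

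$$\|\partial_jf\|_\infty\le\omega\|f\|_\infty,\qquad |f(x)|\le e^{\omega|\operatorname{Im}x|_1}\|f\|_\infty .\tag{1}$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The product $u\cdot v=\sum u_jv_j$ is bilinear, also for complex vectors. Constants $C$ and $O(\cdot)$ depend only on $d$. We always assume $N\ge N_0(d)$, with $N_0$ sufficiently large.

### 2.2 Choice of the architecture

The network has $L$ hidden layers of width $N$:

$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sin z_\ell,\qquad \Psi_\theta(x)=a\cdot h_L+b_{L+1}.$$

For $x_1,\dots,x_n\in\Omega$, the NTK at initialisation is $K_{ij}=\nabla_\theta\Psi(x_i)\cdot\nabla_\theta\Psi(x_j)$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$.

To start from the zero function, we train the *mirrored* network $\widetilde\Psi_\theta$. It has the same architecture with width $2N$. At initialisation, its first layer is duplicated, its hidden matrices are $W_\ell\oplus W_\ell$, and its output weights are $(a,-a)/\sqrt2$. Each parameter block contributes to its kernel $\widetilde K$ either once or twice what it contributes to $K$. Hence

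$$K\preceq\widetilde K\preceq2K .\tag{2}$$

All parameters are then trained, without tying, by gradient descent with an output scale $\alpha$:

$$\theta_{t+1}=\theta_t-\alpha^{-2}L^{-3}\nabla\mathcal L(\theta_t),\qquad \mathcal L(\theta)=\tfrac12\sum_i\big(\alpha\widetilde\Psi_\theta(x_i)-y_i\big)^2 .\tag{3}$$

## 3 Weight initialisation

We draw independently

$$(W_1)_{ij}\sim\mathcal U(-\omega,\omega),\quad (b_1)_i\sim\mathcal U(-\pi,\pi),\quad W_2,\dots,W_L\sim\mathrm{Haar}(O(N)),\quad a\sim\mathcal U(\mathbb S^{N-1}),\tag{4}$$

and set all other biases to zero. This is the scheme $\sigma_a=0$ of Combette et al. (2025), in the orthogonal form of their 2026 paper. We add random first-layer phases, which make the field stationary.

### 3.1 Activation distribution and Fourier spectrum

The first layer has correlation $s(x-x')$, where $s(u)=\prod_j\frac{\sin\omega u_j}{\omega u_j}$. The mean-field variances and correlation maps are

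$$q_1=\tfrac12,\quad q_{\ell+1}=e^{-q_\ell}\sinh q_\ell,\qquad R_1(\rho)=\rho,\quad R_{\ell+1}(\rho)=\frac{\sinh(q_\ell R_\ell(\rho))}{\sinh q_\ell}.$$

They remain accurate far beyond depth $N$, even for complex inputs. For a suitable constant $C_0$, put

$$\mathcal S=\Big\{x\in\mathbb C^d:\ \operatorname{Re}x\in[-2,2]^d,\ |\operatorname{Im}x|_1\le\frac1{\omega\log L}\Big\},\qquad \mu=C_0\frac{(\log L)^{5/2}}{\sqrt N}.$$

**Theorem 3.1 (Spectral stability).** *Let $\omega\ge1$ and $\max(N,\omega)\le L\le\exp(N^{1/24})$. With probability at least $1-L^{-2}$, for all $x,x'\in\mathcal S$ and $1\le\ell\le\ell'\le L$,*

$$\Big|\frac{h_\ell(x)\cdot h_\ell(x')}{Nq_\ell}-R_\ell\big(s(x-x')\big)\Big|\le\mu,\qquad \Big\|\frac{\partial h_{\ell'}}{\partial z_\ell}(x)\Big\|\le C .$$

*On the same event, $|z_\ell(x)|_\infty^2\le C\log L/\ell$ for $\ell\ge2$, and $|\nabla_\theta\Psi(x)|\le C\sqrt{NL}$.*

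The proof is in Appendix A.2.

**Remark 3.1.** The maps $R_\ell$ have slope at most $4$, uniformly in $\ell$, because $\sum q_\ell^2<\infty$. This is why the spectrum does not broaden. The bound on $\mathcal S$ also confines the parameter gradients, and therefore the functions learned from them, to local frequencies of order $\omega$ up to logarithms.

### 3.2 Gradient distribution and capacity

From now on we use the regime

$$N\le n,\qquad 1\le\omega\le L,\qquad nN^2\le L\le\exp(N^{1/24}).\tag{H}$$

Let $\gamma=\log n/\log N$. Let $k$ be the least even integer with $k\ge\max(3\gamma+1,k_0)$, where $k_0\ge d+5$ is a constant fixed in Appendix A.6. Put $\Gamma=N^{10k}L^{k/2}$. Under (H),

$$k\le\tfrac14\log n,\qquad k\mu\le CN^{-1/3-1/48},\qquad \Gamma^2\le L^{3\gamma+C}.\tag{5}$$

The next theorem says that the parameter gradients can synthesise a localised bump around every sample.

**Theorem 3.2 (Bumps in the tangent space).** *Assume (H), fix $x_1,\dots,x_n\in\Omega$, and put $s_{ij}=s(x_i-x_j)$. With probability at least $1-1/L$, the conclusions of Theorem 3.1 hold, and there are a layer $\ell$ and complex numbers $E_{ij}$ such that*

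$$|E_{ij}-R_\ell(s_{ij})^k|\le Ck\mu\,\big(|s_{ij}|^{k-1}+1/n\big)\qquad\text{for all }i,j,\tag{6}$$

$$\Big|\sum_ic_iE_{ij}\Big|\le\Gamma\sqrt{c^\top Kc}+L^{-3}|c|_1\qquad\text{for all }j\text{ and all }c\in\mathbb R^n.\tag{7}$$

The proof, in Appendix A.3, uses one bias direction per layer. Suppose that some neuron which could be drawn next would add a new direction to the gradients collected so far. Then the neuron actually drawn does so with probability at least $1/2$, and a Gram determinant doubles. This cannot happen too often. At some layer, every possible next neuron is therefore already represented, and a suitable average of those neurons is a bump.

## 4 Scaling of the Neural Tangent Kernel and learning dynamics

For a sufficiently large constant $C_1$, set

$$T=\lceil L^{3\gamma+C_1}\rceil,\qquad \alpha=L^5T^2 .\tag{8}$$

**Spectrum of the NTK.** We bound the spectrum from both sides.

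**Theorem 4.1 (The price of narrowness).**

*(a) Assume (H) and $|s_{ij}|\le N^{-1/3}$ for $i\ne j$. With probability at least $1-1/L$,*
$$L^{-3\gamma-C}\le\lambda_n\le\lambda_1\le L^3 .$$
*On this event, for all labels in $[-1,1]$ and all $t$, the iteration (3) satisfies $\mathcal L(\theta_t)\le e^{-t/T}\mathcal L(\theta_0)$.*

*(b) Take any depth, any inputs, any first layer, any orthogonal $W_2,\dots,W_L$ and any unit vector $a$, with $b_\ell=0$ for $\ell\ge2$. For every $j\le n$ with $\log^2j\le N$,*
$$\lambda_j\le j^{\,4-\frac14\log_Nj}\,\lambda_1 .$$

The proofs are in Appendices A.4 and A.5.

**Remark 4.1.** On the Nyquist grid, of spacing $\pi/\omega$, one has $s_{ij}=0$ for $i\ne j$. Part (a) also applies to any inputs that are $N^{1/3}/\omega$-separated in the maximum norm. At depth $L=nN^2$, the two parts give
$$n^{\gamma/4-4}\le\lambda_1/\lambda_n\le n^{3\gamma+C}.$$

**Reconstruction without aliasing.** Our main result controls the trained network between the samples.

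**Theorem 4.2 (Sampling theorem for deep `SIREN`).** *Let $\omega$ be sufficiently large in terms of $d$, and let $(\log\omega)^{25}\le N\le\omega$. Let $x_1,\dots,x_n$ be the centres of $n=M^d$ equal subcubes of $\Omega$, where*
$$M=\lceil\omega\log^2\omega\rceil\,\lceil\log^9\omega\rceil .$$
*Take $L=nN^2$ and initialise by (4). With probability at least $1-1/L$, the following holds simultaneously for all $f\in\mathcal B_\omega$ with $\|f\|_\infty\le1$. Gradient descent (3) on the labels $y_i=f(x_i)$ gives*

$$\big\|\alpha\widetilde\Psi_{\theta_T}-f\big\|_{L^2(\Omega)}\le N^{-1/3},\qquad\text{where}\quad T\le\exp\Big(C\,\frac{\log^2\omega}{\log N}\Big).$$

The proof is in Appendix A.6. The network has $O(nN^4)$ parameters, and its first-layer frequency equals the bandwidth of the signal.

**Interpretation of the scalings.** As $\alpha\to\infty$, the residuals of (3) follow the linear dynamics generated by $\widetilde K$. For these dynamics, no choice of depth improves the order of $\log T$ at small widths.

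**Proposition 4.3 (Training time).** *In the setting of Theorem 4.1(b), take a grid as above with any $M>2\omega/\pi$. Put $\nu=(2\lfloor\omega/\pi\rfloor+1)^d$ and $j=\lceil\nu/2\rceil$, and assume $\log^2j\le N$. Some sinusoid in $\mathcal B_\omega$ of amplitude one has a sample vector $y$ such that*
$$|(I-\tau\widetilde K)^ty|\ge\tfrac14\sqrt n\qquad\text{whenever}\quad 0<\tau\le\|\widetilde K\|^{-1},\quad t\le\tfrac14\,j^{\frac14\log_Nj-4}.$$

For $N\le\omega^{d/20}$, this time is at least $\exp(\log^2\omega/(C\log N))$. Independent weights fare much worse, because products of independent matrices typically contract on the depth scale $N$ (Hanin and Nica, 2020).

**Proposition 4.4 (Independent weights).** *Let $W_2,\dots,W_L$ have independent $\mathcal U(-\sqrt{3/N},\sqrt{3/N})$ entries. Let $b_\ell=0$ for $\ell\ge2$, let $|a|\le2$, and fix any first layer. For every depth and $2\le j\le n$,*
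$$\mathbb E\sqrt{\lambda_j/\lambda_1}\le C\sqrt n\,N^4\exp\Big(-\frac{j}{CN^3}\Big).$$

Both propositions are proved in Appendix A.7. At width $n^{\varepsilon}$ with $\varepsilon<1/3$, the condition number is thus stretched-exponential with independent weights. With orthogonal weights it is polynomial.

## 5 Discussion, conclusion, perspectives

The near-linearity of deep critical layers has two effects. It keeps the bandwidth under control while depth supplies as many degrees of freedom as the signal has. It also makes those degrees of freedom slow to train, at the cost $\exp(\Theta(\log^2n/\log N))$ for narrow networks.

The training guarantees concern the lazy regime, with a mirrored initialisation and a large output scale. The lower bounds concern the linearised dynamics, and do not rule out faster training by feature learning or preconditioning. The results are asymptotic, and their constants do not cover the network sizes used in experiments.

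We have not determined the constant between $1/4$ and $3$ in Remark 4.1. It is also open whether the factor $N^4$ in the parameter count can be removed, and whether the reconstruction error can be made independent of the width.

## A Mathematical Appendix

Throughout, $\mathcal F_\ell$ is the $\sigma$-field generated by the first $\ell$ layers.

### A.1 Elementary estimates

For real $t$,
$$\sin^2t\le\frac{t^2}{1+t^2/3}.\tag{9}$$
For $|t|<\pi$ this follows from $\sin^{-2}t=t^{-2}+\frac13+\cdots$, whose coefficients are positive. For $t^2\ge3/2$ the right side is at least $1$.

The right side of (9) is concave in $t^2$. For orthogonal weights, zero hidden biases and real $x$, Jensen's inequality therefore gives $N/|h_{\ell+1}|^2\ge N/|h_\ell|^2+\frac13$. Hence, deterministically,
$$|h_\ell(x)|^2\le\frac{3N}{\ell+2}.\tag{10}$$

From $1/q_{\ell+1}=1+\coth q_\ell$ and $1/q\le\coth q\le1/q+q/3$, we get $\frac1{2\ell}\le q_\ell\le\frac1{\ell+1}$.

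The map $\varphi_\ell(\rho)=\sinh(q_\ell\rho)/\sinh q_\ell$ is odd, fixes $1$ and has nonnegative Taylor coefficients. On $|\rho|\le2$ it satisfies $|\varphi_\ell'|\le e^{2q_\ell^2}$, and $\prod_\ell e^{2q_\ell^2}<4$. Induction gives $R_\ell(1)=1$ and
$$|R_\ell(\rho)|\le|\rho|\ \ \text{for }|\rho|\le1,\qquad |R_\ell'(\rho)|\le4,\ \ |R_\ell(\rho)|\le\tfrac32\ \ \text{for }|\rho|\le\tfrac98.\tag{11}$$

Finally, for $\xi$ uniform on $\mathbb S^{N-1}$ and real $v$,
$$\mathbb Ee^{\xi\cdot v}\le e^{|v|^2/(2N)}.\tag{12}$$

### A.2 Proof of Theorem 3.1

Haar measure on $SO(N)$ satisfies a logarithmic Sobolev inequality with constant $O(1/N)$ in the Frobenius metric (Meckes, 2019, Chapter 5). By Aida and Stroock (1994), every smooth $F$ then satisfies
$$\|F-\mathbb EF\|_{L^p}\le C\sqrt{p/N}\,\big\||\nabla F|\big\|_{L^p},\qquad p\ge2.\tag{13}$$

**Lemma A.1.** *Let $p\ge\log N$ and $t\le1$. Let $y,y'\in\mathbb C^N$ have squared norms at most $Nt$, and imaginary parts of squared norm at most $N/p$. For Haar orthogonal $W$,*
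$$\Big\|\frac{\sin(Wy)\cdot\sin(Wy')}N-e^{-(y\cdot y+y'\cdot y')/(2N)}\sinh\frac{y\cdot y'}N\Big\|_{L^p}\le\frac{Ct^2p^{3/2}}{\sqrt N}.$$

*Proof.* Call the first term $F(W)$. The moments of the sphere give $\mathbb E\cos(\xi\cdot w)=\Lambda(w\cdot w/N)$ for $w\in\mathbb C^N$, where
$$\Lambda(\zeta)=\sum_{j\ge0}\frac{(-\zeta/2)^j}{j!}\prod_{0\le i<j}\Big(1+\frac{2i}N\Big)^{-1}.$$
The product is within $j(j-1)/N$ of $1$. Thus $|\Lambda(\zeta)-e^{-\zeta/2}|\le C|\zeta|^2/N$ for $|\zeta|\le4$. Taking $w=y\pm y'$ shows that $\mathbb EF$ is within $Ct^2/N$ of the second term.

Changing the sign of a row of $W$ preserves $F$, so we may work on $SO(N)$. Put $z=Wy$ and $z'=Wy'$. For antisymmetric $A$ we have $Az\cdot z'+Az'\cdot z=0$. The derivative of $F$ along $AW$ is therefore
$$\tfrac1N\big[Az\cdot(\cos z\odot\sin z'-z')+Az'\cdot(\cos z'\odot\sin z-z)\big].$$
For complex scalars, $|\cos u\sin v-v|\le C|v|(|u|^2+|v|^2)e^{|\operatorname{Im}u|+|\operatorname{Im}v|}$. Hence
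$$|\nabla F|\le Ct\,\big(|z|_\infty^2+|z'|_\infty^2\big)\,e^{|\operatorname{Im}z|_\infty}e^{|\operatorname{Im}z'|_\infty}.$$
By (12) and $p\ge\log N$, the three random factors have $L^{3p}$ norms $O(tp)$, $O(1)$ and $O(1)$. Hölder's inequality and (13) conclude. ∎

**Propagation on a net.** Take an $L^{-3}$-net of $\mathcal S$, closed under conjugation, with at most $L^C$ points. Put $\kappa_\ell(x,x')=h_\ell(x)\cdot h_\ell(x')/N$ and $\eta=(\log L)^{3/2}/\sqrt N$. With maxima over the net, define
$$\delta_\ell=\max\Big|\frac{\kappa_\ell(x,x)}{q_\ell}-1\Big|,\qquad \varepsilon_\ell=\max\Big|\frac{\kappa_\ell(x,x')}{q_\ell}-R_\ell(s(x-x'))\Big|\ \ge\delta_\ell .$$
We have $\mathbb E\kappa_1=s/2$, and $|s(x-x')|\le\cosh(2/\log L)\le9/8$ on $\mathcal S$. Hoeffding's inequality gives $\varepsilon_1\le\eta$ with probability at least $1-L^{-4}$.

Suppose $\varepsilon_\ell\le\mu$. By (11), and since $1\le s(x-\bar x)\le1+3/\log^2L$,
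$$\frac{|h_\ell(x)|^2}N=\kappa_\ell(x,\bar x)\le2q_\ell,\qquad \frac{|\operatorname{Im}h_\ell(x)|^2}N=\frac{\kappa_\ell(x,\bar x)-\operatorname{Re}\kappa_\ell(x,x)}2\le\frac{7q_\ell}{\log^2L}.$$
Condition on $\mathcal F_\ell$. Apply Lemma A.1 with $p=C\log L$, Markov's inequality, and (12). With probability at least $1-L^{-4}$, on the whole net,
$$\kappa_{\ell+1}(x,x')=e^{-(\kappa_\ell(x,x)+\kappa_\ell(x',x'))/2}\sinh\kappa_\ell(x,x')+O(\eta q_\ell^2),\tag{14}$$
$$|z_{\ell+1}|_\infty^2\le Cq_\ell\log L,\qquad |\operatorname{Im}z_{\ell+1}|_\infty^2\le Cq_\ell/\log L.\tag{15}$$

The map $\kappa\mapsto e^{-\kappa}\sinh\kappa$ has derivative $e^{-2\kappa}$, of modulus at most $e^{-3q_\ell/2}$ when $|\kappa-q_\ell|\le q_\ell/4$. Also $q_{\ell+1}\ge q_\ell e^{-q_\ell}$. So (14) gives
$$\delta_{\ell+1}\le e^{-q_\ell/2}\delta_\ell+C\eta q_\ell ,$$
which keeps $\delta_\ell=O(\eta)$ uniformly in $\ell$. Inserting this in (14) gives $\kappa_{\ell+1}/q_{\ell+1}=\varphi_\ell(\kappa_\ell/q_\ell)+O(\eta q_\ell)$. Therefore
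$$\varepsilon_{\ell+1}\le e^{2q_\ell^2}\varepsilon_\ell+C\eta q_\ell .$$
Iterating yields $\varepsilon_{\ell+1}\le C\eta\log L\le\mu/2$ for $C_0$ large. The induction closes, with total failure probability at most $L^{-2}$.

**Extension to $\mathcal S$.** Let $x\in\mathcal S$ have nearest net point $x_0$, and put $\sigma_\ell=|\operatorname{Im}z_\ell(x_0)|_\infty$. Then $\sum_\ell\sigma_\ell^2\le C$ by (15), and $|z_1(x)-z_1(x_0)|\le CL^{-3/2}$.

Within distance $L^{-1/2}$ of $z_\ell(x_0)$, the coordinatewise sine has Lipschitz constant at most
$$\cosh(\sigma_\ell+L^{-1/2})\le e^{\sigma_\ell^2+1/L}.$$
These factors have bounded product. By induction, the two trajectories stay within $CL^{-3/2}$ of each other, and all Jacobians at $x$ are bounded. The estimates on the net thus extend to $\mathcal S$. Finally, $|\nabla_\theta\Psi|^2\le C\sum_{\ell=0}^L(1+|h_\ell|^2)\le CNL$. ∎

### A.3 Proof of Theorem 3.2

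We use the inequality of Carbery and Wright (2001). For a nonzero real polynomial $P$ of degree at most $D$ and a standard Gaussian vector $g$,
$$\mathbb P\big(|P(g)|\le\epsilon\|P(g)\|_{L^2}\big)\le CD\epsilon^{1/D}.$$

**Lemma A.2.** *Let $D$ be odd, and let $P$ be an odd real polynomial of degree at most $D$. For $\xi$ uniform on the sphere, with probability at least $1/2$,*
$$|P(\xi)|\ge(CD\sqrt N)^{-D}\sup_{\mathbb S^{N-1}}|P|.$$

*Proof.* Multiplying terms by powers of $|\xi|^2$, we may assume that $P$ is homogeneous of degree $D$. Such polynomials form a rotation-invariant space of dimension at most $N^D$. On the diagonal, its reproducing kernel is constant and equal to the dimension. So $\sup|P|\le N^{D/2}\|P(\xi)\|_{L^2}$.

Write $g=|g|\xi$. Then $\|P(g)\|_{L^2}\ge N^{D/2}\|P(\xi)\|_{L^2}\ge\sup|P|$. The events $|P(g)|\ge(CD)^{-D}\sup|P|$ and $|g|\le2\sqrt N$ each have probability at least $3/4$. On their intersection, divide by $|g|^D$. ∎

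We also use the classical expansion $\sec t=\sum_{j\text{ even}}\beta_jt^j$, in which $(2/\pi)^j\le\beta_j\le1$.

**Step 1: the last layers.** Put $m=\lceil20nN\log^2L\rceil$ and $\ell_0=L-m-1$. By (H), $m+1\le L/32$. For $\ell\ge\ell_0$, write
$$h_{\ell,i}=h_\ell(x_i),\quad g_{\ell,i}=\nabla_{h_\ell}\Psi(x_i),\quad J_{\ell,i}=\frac{\partial h_\ell}{\partial h_{\ell_0}}(x_i),\quad a_\ell=W_{\ell+1}^\top\cdots W_L^\top a .$$
We always have $|g_{\ell,i}|\le1$. By (10), $|h_{\ell,i}|\le r:=\sqrt{6N/L}\le1/8$. In particular, $J_{\ell,i}$ is always invertible.

On the event of Theorem 3.1,
$$\sum_{\ell>\ell_0}|z_\ell(x_i)|_\infty^2\le\frac{Cm\log L}L\le\frac{C\log^3L}N\le\mu .$$
Given the hidden layers, each $a_\ell$ is uniform on the sphere. So, by (12), outside a further event of probability $L^{-2}$,
$$\|J_{\ell,i}^{-1}\|\le2,\qquad |g_{\ell,i}-a_\ell|\le\mu,\qquad |a_\ell\cdot h_{\ell,i}|\le\mu\sqrt{Nq_\ell}\tag{16}$$
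for all $i$ and all $\ell\ge\ell_0$.

**Step 2: an adapted Gram matrix.** For $p=(p_1,\dots,p_n)\in\mathbb R^{nN}$, put $p_{\ell,i}=J_{\ell,i}^{-\top}p_i$ and
$$G_{\ell,p}(\xi)=\sum_i(\xi\cdot p_{\ell,i})\sec(\xi\cdot h_{\ell,i}),\qquad S_\ell(p)=\sum_i|p_{\ell,i}|.$$
Let $\xi_\ell$ be the first row of $W_{\ell+1}$. It is uniform on the sphere given $\mathcal F_\ell$. For $\ell_0\le\ell<\ell_0+m$, define $\phi_\ell\in\mathbb R^{nN}$ by $\phi_\ell\cdot p=G_{\ell,p}(\xi_\ell)$. The matrix
$$A_\ell=L^{-10k}I+\sum_{\ell_0\le t<\ell}\phi_t\phi_t^\top$$
is $\mathcal F_\ell$-measurable.

Now take $p_i=c_ig_{\ell_0,i}$, so that $p_{\ell,i}=c_ig_{\ell,i}$. Backpropagation and orthogonality give
$$(\xi_\ell\cdot g_{\ell,i})\sec(\xi_\ell\cdot h_{\ell,i})=(g_{\ell+1,i})_1=(W_{\ell+2}e_1)\cdot\nabla_{b_{\ell+2}}\Psi(x_i).$$
As $\ell$ varies, these are derivatives of $\Psi$ in orthonormal parameter directions. For this $p$, it follows that
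$$p^\top A_\ell p\le c^\top Kc+L^{-10k}|c|^2,\qquad S_\ell(p)\le|c|_1.\tag{17}$$

**Step 3: some layer is saturated.** Call $\ell$ *saturated* if, for all $p\in\mathbb R^{nN}$,
$$\sup_{|\xi|=1}|G_{\ell,p}(\xi)|\le N^{10k}\sqrt{p^\top A_\ell p}+L^{-k}S_\ell(p).\tag{18}$$
This event belongs to $\mathcal F_\ell$. If it fails, the violating vectors form an open set. Take the first violating $p$ in a fixed enumeration of $\mathbb Q^{nN}$, and let $H$ be the left side of (18).

Truncating $\sec$ at degree $10k$ turns $G_{\ell,p}$ into an odd polynomial $P$ of degree at most $D=10k+1$. On the sphere, $|G_{\ell,p}-P|\le2r^{D+1}S_\ell(p)$. Put $\epsilon=N^{-2D/3}$. Since $L\ge N^3$, we have $rN^{2/3}\le L^{-1/10}$, and so $8r^{D+1}/\epsilon\le L^{-k}$. As $H>L^{-k}S_\ell(p)$, this gives
$$|G_{\ell,p}-P|\le\epsilon H/4,\qquad \sup|P|\ge3H/4 .$$

By (H), $CD\le N^{1/6}$. Lemma A.2 then shows that, with conditional probability at least $1/2$,
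$$|\phi_\ell\cdot p|\ge\epsilon H/2\ge N^{-10k}H>\sqrt{p^\top A_\ell p}.$$
In that case $\phi_\ell^\top A_\ell^{-1}\phi_\ell\ge1$ by Cauchy–Schwarz, so $\det A_{\ell+1}\ge2\det A_\ell$.

Each of the $m$ layers therefore has conditional probability at least $1/2$ of being saturated or doubling the determinant. By Azuma's inequality, at least $m/4$ layers do one or the other, except with probability $e^{-m/8}$.

Under (16), $|\phi_\ell|^2\le16n$, and hence $A_{\ell_0+m}\preceq L^2I$. The determinant never decreases, so the number of doublings is at most
$$nN(10k+2)\log_2L\le4nN\log^2L<m/4 .$$
Thus some layer $\ell$ is saturated. The total failure probability is at most $1/L$.

Inequality (18) holds for all $p$, including vectors that depend on later layers. Combining it with (17) gives, for all $c\in\mathbb R^n$ and all unit $\xi$,
$$\Big|\sum_ic_i(\xi\cdot g_{\ell,i})\sec(\xi\cdot h_{\ell,i})\Big|\le N^{10k}\sqrt{c^\top Kc}+2L^{-k}|c|_1.\tag{19}$$

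**Step 4: averaging over a circle.** Fix $j$ and put $\bar r=\sqrt{Nq_\ell}$. Let $u=h_{\ell,j}/|h_{\ell,j}|$, and let $v$ be the normalised projection of $a_\ell$ on $u^\perp$. By (16), $|v-a_\ell|\le C\mu$. Put $\zeta=u-\mathrm iv$. Theorem 3.1 and (16) give
$$\mathrm i\,\zeta\cdot g_{\ell,i}=1+O(\mu),\qquad \zeta\cdot h_{\ell,i}/\bar r=R_\ell(s_{ij})+O(\mu).$$
Let $\xi(t)=u\cos t+v\sin t=\frac12(\zeta e^{\mathrm it}+\bar\zeta e^{-\mathrm it})$, and define
$$E_{ij}=\frac{\mathrm i\,2^{k+1}}{\beta_k\bar r^k}\int_0^{2\pi}(\xi(t)\cdot g_{\ell,i})\sec(\xi(t)\cdot h_{\ell,i})\,e^{-\mathrm i(k+1)t}\,\frac{dt}{2\pi}.$$
Since $\bar r^2\ge N/(2L)$, the prefactor has modulus at most $L^{k/2}/2$. As $k\ge6$, (19) implies (7).

Now expand the secant. Terms of degree below $k$ contribute nothing to the integral. The term of degree $k$ contributes $2^{-k-1}\beta_k(\zeta\cdot g_{\ell,i})(\zeta\cdot h_{\ell,i})^k$. The remaining terms contribute at most $2r^2|\zeta\cdot h_{\ell,i}|^k$, because $|\xi(t)\cdot h_{\ell,i}|\le|\zeta\cdot h_{\ell,i}|\le r$. By (5), $\pi^kr^2\le1/N$. Therefore
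$$E_{ij}=(1+O(\mu))\big(R_\ell(s_{ij})+O(\mu)\big)^k ,$$
and (11) gives $|E_{ij}-R_\ell(s_{ij})^k|\le Ck\mu(|s_{ij}|+C\mu)^{k-1}$.

If $|s_{ij}|\ge Ck\mu$, the last power is at most $e|s_{ij}|^{k-1}$. Otherwise it is at most $(2Ck\mu)^{k-1}\le N^{-(k-1)/3}\le1/n$. This proves (6). ∎

### A.4 The eigenvalue bounds of Theorem 4.1

**Part (a).** For $i\ne j$ we have $|s_{ij}|^{k-1}\le1/n$. By (6) and (11),
$$\sum_i|E_{ij}-\delta_{ij}|\le N^{-1/3}+Ck\mu\le\tfrac14 .$$
Apply (7) with $j$ such that $|c_j|=|c|_\infty$. This gives $\frac12|c|_\infty\le\Gamma\sqrt{c^\top Kc}$, so $\lambda_n\ge(4n\Gamma^2)^{-1}\ge L^{-3\gamma-C}$. Also $\lambda_1\le\operatorname{Tr}K\le CnNL\le L^3$.

**Part (b).** Put $\chi=\log_Nj$. The claim is trivial for $\chi\le16$, so assume $\chi>16$. Let $B=\sqrt j$ and $D=\lfloor\chi/2\rfloor-3$. We approximate the matrix with rows $\nabla_\theta\Psi(x_i)$ by a matrix of rank less than $j$. The squared Frobenius error then bounds $\lambda_j$.

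Keep the columns of the first and output layers, of which there are at most $N^2$. Discard those of the layers $2\le\ell\le t_0:=\lceil Lj^{-\chi}\rceil$. Each such layer has $|\nabla_{\theta_\ell}\Psi|^2\le N+1$, where $\theta_\ell=(W_\ell,b_\ell)$. The squared error so far is at most $2nNLj^{-\chi}$.

Cut the remaining layers into blocks at $t_{i+1}=\min(L,t_i+\lceil t_i/B\rceil)$. There are at most $1+2B\chi\log j\le BN$ blocks. For $\ell$ in a block $(t,t+m]$,
$$\nabla_{\theta_\ell}\Psi(x)=\Phi_\ell(h_t(x))^\top\,\nabla_{z_{t+m}}\Psi(x).$$
Here $\Phi_\ell(y)=\partial z_{t+m}/\partial\theta_\ell$ is an entire function of $y=h_t$, and the last factor has norm at most $1$. Replace $\Phi_\ell$ by its Taylor polynomial of degree $D-1$ at $0$.

If $m=1$, then $\Phi_\ell$ is affine and there is no error. If $m\ge2$, then $m\le2t/B$. For complex $z$ we have $|\sin z|\le|z|e^{|z|^2/6}$ and $|\cos z|_\infty\le e^{|z|^2/2}$. So, on the complex ball $|y|\le1/(2\sqrt m)$, all states in the block have norm at most $1/\sqrt m$, and $\|\Phi_\ell(y)\|\le3$. By (10),
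$$2\sqrt m\,|h_t(x)|\le\vartheta:=\sqrt{24N/B}\le\tfrac12 .$$
Cauchy's estimate on the complex line through $h_t(x)$ bounds the Taylor error by $6\vartheta^D$.

After the replacement, each column of a block is a combination of products of a coordinate of $\nabla_{z_{t+m}}\Psi$ with a monomial in $h_t$ of degree less than $D$. There are at most $N^{D+1}$ such products. The total rank is at most $N^2+BN^{D+2}<j$. Moreover, $\vartheta^{2D}\le N^{2D}j^{-D/2}\le j^{3-\chi/4}$. Hence
$$\lambda_j\le nL\big(2Nj^{-\chi}+36\,j^{3-\chi/4}\big).$$

To bound $\lambda_1$ from below, consider the last $\lfloor L/(12N)\rfloor$ hidden layers. By (10), for each of them, $\nabla_{b_\ell}\Psi(x)$ is within $\frac12\sum_{t\ge\ell}|z_t|^2\le\frac14$ of the unit vector $a_\ell$, which does not depend on $x$. The output bias has gradient $1$. Testing $K$ on the constant vector gives $\lambda_1\ge nL/(24N)$. Dividing the two bounds proves (b). ∎

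### A.5 Gradient descent

Put $\tau=L^{-3}$ and $w=\alpha(\theta-\theta_0)$, and let $F_w=\alpha\widetilde\Psi_\theta$, so that $F_0=0$. Write $\mathbf e_t=(F_{w_t}(x_i)-y_i)_i$ for the residual.

**Lemma A.3.** *Assume (H), (8) and $|y|_\infty\le1$. Then $\tau\|\widetilde K\|\le1$ and $|w_T|\le T$. Moreover,*
$$|\mathbf e_T+(I-\tau\widetilde K)^Ty|\le\frac1L,\qquad \sup_\Omega\big|F_{w_T}-w_T\cdot\nabla_\theta\widetilde\Psi_{\theta_0}\big|\le\frac1L .$$
*If $\tau\lambda_n\ge1/T$, then $|\mathbf e_t|\le(1-\frac1{2T})^t|y|$ for all $t$.*

*Proof.* For $|\theta-\theta_0|\le1/L$, the hidden matrices have norm at most $1+1/L$. Along a unit parameter direction,
$$\dot z_\ell=W_\ell\dot h_{\ell-1}+\dot W_\ell h_{\ell-1}+\dot b_\ell,\qquad \ddot z_\ell=W_\ell\ddot h_{\ell-1}+2\dot W_\ell\dot h_{\ell-1}.$$
Also $|\dot h_\ell|\le|\dot z_\ell|$ and $|\ddot h_\ell|\le|\ddot z_\ell|+|\dot z_\ell|^2$. Summing over layers gives, on $\Omega$,
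$$|\nabla_\theta\widetilde\Psi|\le C\sqrt{NL}\le L,\qquad \|\nabla_\theta^2\widetilde\Psi\|\le CNL^2\le L^3.$$

On the ball $|w|\le T$, the Jacobian of $w\mapsto(F_w(x_i))_i$ thus has norm at most $L^{3/2}$. It differs from its initial value by at most $L^{7/2}T/\alpha$. In the variable $w$, (3) is gradient descent with step $\tau$. While the iterates stay in this ball,
$$|w_{t+1}-w_t|\le L^{-3/2}|\mathbf e_t|,\qquad \mathbf e_{t+1}=(I-\tau\widetilde K+\Xi_t)\mathbf e_t,\qquad \|\Xi_t\|\le\frac2{L^3T}.$$
By induction, $|\mathbf e_t|\le2|y|\le2\sqrt L$ and $|w_t|\le2t/L$ for $t\le T$. Summing the perturbations gives the first estimate. The second is Taylor's bound $L^3T^2/(2\alpha)$.

If $\tau\lambda_n\ge1/T$, then by (2) each step contracts the residual by $1-\frac1{2T}$. The total path length is at most $2T/L$, so the induction continues for all $t$. ∎

For $C_1$ large, this completes the proof of Theorem 4.1(a).

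### A.6 Proof of Theorem 4.2

Condition (H) holds, and $\log L\le C\log\omega$. The bound on $T$ follows from (8). We work on the event of Theorem 3.2, which does not depend on $f$.

**Step 1: the signal is a sum of bumps.** Let $\Delta=2/M$ be the grid spacing. Then $\sqrt k\,\omega\Delta\le1$. Put $V=(\sqrt k\,\omega\Delta)^{-d}\ge1$. For $u\in\Delta\mathbb Z^d$, let $\psi(u)=R_\ell(s(u))^k\ge0$, and let $Z=\sum_u\psi(u)\ge1$.

By (11), $1-R_\ell(s(u))\le4(1-s(u))\le\omega^2|u|^2$. So $\psi(u)\ge1/4$ when $\sqrt k\,\omega|u|\le1$, and hence $Z\ge V/C$. In the other direction, (9) and Bernoulli's inequality give
$$\psi(u)\le|s(u)|^{k-1}\le(1+\omega^2|u|^2/3)^{-(k-1)/2}\le C(1+\sqrt k\,\omega|u|)^{-d-2}.$$
With constants independent of $k$, it follows that
$$\frac1Z\sum_u|s(u)|^{k-1}\le C,\qquad \frac1Z\sum_u|u|\,\psi(u)\le\frac C{\omega\sqrt k}.\tag{20}$$

Define $\mathcal Af=Z^{-1}\sum_u\psi(u)f(\cdot-u)$, an operator on $\mathcal B_\omega$. By (1) and (20), $\|I-\mathcal A\|\le C/\sqrt k$. We fix $k_0$ so that this is at most $1/2$. Then $f=\mathcal A\phi$ for some $\phi$ with $\|\phi\|_\infty\le2$.

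In the sum for $f(x_i)=\mathcal A\phi(x_i)$, drop the terms centred outside $\Omega$. By (20), this changes the value by at most
$$C\min\Big(1,\frac1{\omega\operatorname{dist}(x_i,\partial\Omega)}\Big).$$
The mean square of this quantity over the grid is at most $C/\omega\le C/N$.

Next replace $\psi(x_i-x_j)$ by $E_{ij}$. By (6) and (20), this changes the value by at most $Ck\mu$. Thus $y$ is within Euclidean distance $Ck\mu\sqrt n$ of the vector $\big(Z^{-1}\sum_jE_{ij}\phi(x_j)\big)_i$. By (7),
$$|c\cdot y|\le2n\Gamma\sqrt{c^\top Kc}+Ck\mu\sqrt n\,|c|\qquad\text{for all }c\in\mathbb R^n.\tag{21}$$

**Step 2: error on the grid.** Let $\bar{\mathbf e}=(I-\tau\widetilde K)^Ty$ and $c=(I-\tau\widetilde K)^T\bar{\mathbf e}$, where the exponent $T$ is the number of steps. Then $c\cdot y=|\bar{\mathbf e}|^2$ and $|c|\le|\bar{\mathbf e}|$. By the spectral theorem and (2),
$$c^\top Kc\le c^\top\widetilde Kc\le\frac{|\bar{\mathbf e}|^2}{\tau T}.$$
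So (21) gives $|\bar{\mathbf e}|\le2n\Gamma(\tau T)^{-1/2}+Ck\mu\sqrt n$. The first term is at most $1$ for $C_1$ large. By Lemma A.3, the function
$$U=w_T\cdot\nabla_\theta\widetilde\Psi_{\theta_0}-f$$
has root mean square at most $Ck\mu$ on the grid.

**Step 3: error between the samples.** The function $U$ is entire. By Theorem 3.1 and (1), $|U|\le2LT$ on $\mathcal S$.

Cut $\Omega$ into $\lceil\omega\log^2\omega\rceil^d$ equal cells. Each contains $m_0=\lceil\log^9\omega\rceil$ grid points per direction. If $x$ lies in a cell with centre $x_0$, then $x_0+\zeta(x-x_0)\in\mathcal S$ for all complex $|\zeta|\le2$.

Let $Q=\lceil\log^2\omega\rceil$. By Cauchy's estimate, the Taylor polynomial of $U$ of degree $Q$ at $x_0$ approximates $U$ on the cell within $2^{1-Q}LT$. This is at most $1/L$, because $\log T\le C\log^2\omega/\log N$.

A real polynomial $P$ of degree at most $Q$ on $[0,1]$ satisfies the Nikolskii and Markov inequalities
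$$\sup P^2\le(Q+1)^2\int_0^1P^2,\qquad \sup|P'|\le2Q^2\sup|P| .$$
The midpoint rule with $m_0$ nodes therefore integrates $P^2$ with relative error at most $4Q^2(Q+1)^2/m_0\le1/2$. Apply this one variable at a time. The mean square of the Taylor polynomial over a cell is then at most $2^d$ times its mean square over the grid points of that cell.

Summing over cells gives $\|U\|_{L^2(\Omega)}\le Ck\mu$. By Lemma A.3 and (5),
$$\|F_{w_T}-f\|_{L^2(\Omega)}\le Ck\mu\le N^{-1/3}.\qquad∎$$

### A.7 Proofs of Propositions 4.3 and 4.4

**Proposition 4.3.** The $\nu$ functions $e^{\mathrm i\pi m\cdot x}$, with $m\in\mathbb Z^d$ and $|m|_\infty\le\omega/\pi$, have orthogonal sample vectors of squared norm $n$. Since $j-1<\nu/2$, one of them has squared norm at least $n/2$ outside the span of the first $j-1$ eigenvectors of $\widetilde K$. Its real or imaginary part has squared norm at least $n/4$ there.

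By (2) and Theorem 4.1(b), the remaining eigenvalues satisfy $\tau\widetilde\lambda\le2j^{4-\frac14\log_Nj}$. Hence $(1-\tau\widetilde\lambda)^t\ge1-t\tau\widetilde\lambda\ge\frac12$ in the stated range of $t$. ∎

**Proposition 4.4.** For a unit vector $u$, the variable $X=|Wu|^2$ is a sum of $N$ independent terms. Direct computation gives $\mathbb EX=1$, $\operatorname{Var}X\ge\frac4{5N}$ and $\mathbb E(X-1)^4\le C/N^2$. By Hölder's inequality, $\mathbb E|X-1|\ge1/(C\sqrt N)$. By Cauchy–Schwarz,
$$(\mathbb E|X-1|)^2\le4\,\mathbb E(\sqrt X-1)^2=8\big(1-\mathbb E\sqrt X\big).$$
Thus $\mathbb E|Wu|\le\varrho:=e^{-1/(CN)}$, uniformly in $u$.

Conditioning layer by layer gives $\mathbb E|h_\ell|\le\sqrt N\varrho^{\ell-1}$, and the same bound for $\mathbb E|z_\ell|$ when $\ell\ge2$. Applying the argument to each column of the forward Jacobian gives
$$\mathbb E\big[|\nabla_{z_\ell}\Psi|\,\big|\,\mathcal F_\ell\big]\le2N\varrho^{L-\ell}.$$
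So the gradient of each weight block, and of each bias $b_\ell$ with $\ell\le(L+1)/2$, has expected norm at most $CN^2\varrho^{L/2}$.

For a later bias, replace the factors $D_t=\operatorname{diag}(\cos z_t)$, $t\ge\ell$, in $\partial h_L/\partial b_\ell$ by the identity, one at a time. We have $\|D_t-I\|^2\le2|z_t|$, and the other factors do not increase second moments. By Cauchy–Schwarz, applied to each column, one replacement changes the gradient by at most $2N(2\mathbb E|z_t|)^{1/2}\le CN^2\varrho^{L/4}$ in expectation. The resulting gradient does not depend on $x$.

There is therefore a random vector $v$, common to all inputs, with $\mathbb E|\nabla_\theta\Psi(x)-v|\le CN^2L^2\varrho^{L/4}$. We have $\sqrt{\lambda_2}\le\sum_i|\nabla_\theta\Psi(x_i)-v|$, and the output bias gives $\lambda_1\ge n$. Hence
$$\mathbb E\sqrt{\lambda_j/\lambda_1}\le C\sqrt n\,N^2L^2\varrho^{L/4}\le C\sqrt n\,N^4e^{-L/(CN)}.$$
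Finally, the network has at most $CN^2L$ parameters, so $\lambda_j=0$ unless $L\ge j/(CN^2)$. ∎
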